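# The Critical Weight of Deep Tree Nets for Rotation-Invariance Approximation and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep sigmoid nets with a tree structure and $N$ neurons are known to approximate radial functions of smoothness $r$ at the rate $N^{-r}$, provided that their weights may grow like a very high power of $N$. This paper determines how large the weights have to be. For tree nets with activation function $\phi$, with $L\ge4$ hidden layers and with parameters bounded by $B\ge1$, the error is shown to be
$$\min\Big\{N,\ \sqrt{N\max\{1,B\phi'(0)\}^{L}}\Big\}^{-r}$$
up to a power of $L\log(NB)$. At fixed depth, the full rate therefore requires weights of order $N^{1/L}$, up to logarithms, and such weights suffice. For constant weights there is a sharp threshold, which equals $4$, $2$, $\pi$ and $e$ for the logistic, hyperbolic tangent, arctan and Gompertz sigmoids. Below it, the rate is $N^{-r/2}$ however deep the tree is. Above it, logarithmic depth gives the rate $N^{-r}$ and a near-optimal learning rate.

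**Keywords:** Deep nets, tree structure, radial functions, bounded weights, Bernstein inequality

## 1. Introduction

The ability of a deep net to realize a data feature depends on the number of its neurons, on its depth, and on the size of its weights. Approximation theory has mainly studied the first two, while the third is central to generalization [2]. Nets with a tree structure, in which the output of each neuron is used only once, are a standard model for studying the role of depth [4, 10].

For rotation-invariance, Chui, Lin and Zhou [4] showed that tree nets with four hidden layers and $N$ neurons approximate radial functions $f(\mathbf x)=g(|\mathbf x|^2)$ of smoothness $r$ at the near-optimal rate $N^{-r}$. Their weights are of order $N^\alpha$, where $\alpha=912$ for $r=1$ and $\alpha$ grows factorially with $r$. We ask what happens when the weights are smaller. Is any growth needed, and can depth replace it?

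The answer has a simple interpretation. To resolve oscillations of frequency $\Omega$, a net needs about $\Omega$ transitions of slope $\Omega$. With weights bounded by $B$, each layer multiplies the slope supplied by a leaf by at most $\beta=B\phi'(0)$. We show that, in effect, this slope can be spent only once. Hence about $\Omega^2/\max\{1,\beta\}^{L}$ leaves are needed, even when the oscillations have polynomially small amplitude.

We present three main results. The first is a lower bound that depends on the weights polynomially, the second is a matching construction, and the third is the resulting learning rate for empirical risk minimization (ERM). They are stated in Section 2. Section 3 establishes a Bernstein inequality for tree nets, and Section 4 develops the tools for the construction. The main results are proved in Section 5, and an auxiliary lemma in Section 6.

## 2. Main Results

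Let $\mathbb B^d$ be the unit ball of $\mathbb R^d$, $d\ge2$. Write $r=r_0+\nu$ with $r_0\in\mathbb N_0$ and $0<\nu\le1$. We denote by $Lip^{(\diamond,r)}$ the set of functions $g(|\mathbf x|^2)$ such that, on $[0,1]$,
$$|g^{(j)}|\le1\quad(0\le j\le r_0),\qquad |g^{(r_0)}(t)-g^{(r_0)}(t')|\le|t-t'|^\nu .$$
As in [4], $\operatorname{dist}(U,V,L_p)=\sup_{f\in U}\inf_{h\in V}\|f-h\|_{L_p(\mathbb B^d)}$. Logarithms are to base $2$. The positive constants $c,C,C_0,C_1^*,\dots$ depend only on $\phi$, $d$ and $r$.

### 2.1 Tree nets with bounded weights

**Definition 1.** A *leaf* $\phi(ax^{(\ell)}+b)$ is a neuron of depth $1$ and size $1$. If $v_1,\dots,v_p$ are neurons, then $H=b+\sum_ja_jv_j$ is a *tree net*. Its depth is the largest depth of the $v_j$, and its size is the sum of their sizes. The function $\phi(H)$ is a neuron whose depth and size exceed those of $H$ by one. For $B\ge1$, let $\mathcal T_{N,L,B}$ be the set of tree nets of size at most $N$ and depth at most $L$ with all weights and biases in $[-B,B]$.

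Thus $L$ counts hidden layers. The nets of [4] are the *regular* ones: the branching is constant on each layer, and each neuron of the second layer has one leaf per coordinate. In particular, the class $\mathcal H^{tree}_{3,\alpha,\mathcal R}$ of [4] with $N$ parameters is contained in $\mathcal T_{N,4,\mathcal RN^\alpha}$.

**Assumption 1.** The function $\phi:\mathbb R\to(0,1)$ is infinitely differentiable with $\phi'>0$. The function $(\phi')^{-1/2}$ is convex and attains its minimum only at $0$. With $\langle t\rangle=\sqrt{1+t^2}$ and some $C_\phi\ge1$,
$$|\phi^{(j)}(t)|\le C_\phi^j\,(j!)^2\langle t\rangle^{-j-1},\qquad j\ge1. \tag{1}$$

Consequently, $\phi'$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. All four activation functions listed in [4] satisfy the assumption.

| $\phi(t)$ | $\phi'(t)^{-1/2}$ | $1/\phi'(0)$ |
|---|---|---|
| $1/(1+e^{-t})$ | $2\cosh(t/2)$ | $4$ |
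| $\frac12(1+\tanh t)$ | $\sqrt2\cosh t$ | $2$ |
| $\frac12+\frac1\pi\arctan t$ | $\sqrt\pi\,\langle t\rangle$ | $\pi$ |
| $\exp(-e^{-t})$ | $\exp((t+e^{-t})/2)$ | $e$ |

For arctan, (1) follows from Cauchy's estimate for $\phi'$ on the disc of radius $\langle t\rangle/2$ about $t$. In the other cases, $\phi'$ is analytic and bounded by $Ce^{-|\operatorname{Re}z|}$ for $|\operatorname{Im}z|\le1$. Then (1) follows from Cauchy's estimate and $\langle t\rangle^{j+1}e^{-|t|}\le e\,(j+1)!$.

Throughout, we write
$$\gamma=\phi'(0),\qquad \beta=\gamma B,\qquad\bar\beta=\max\{1,\beta\},\qquad P=N\bar\beta^{L}.$$
We put $L_*=L$ if $\beta\ge1$, and $L_*=\min\{L,(1-\beta)^{-1}\}$ if $\beta<1$.

### 2.2 Lower bounds in terms of the weights

**Theorem 1.** *Under Assumption 1, for all $N,L\in\mathbb N$ and $B\ge1$,*
$$\operatorname{dist}(Lip^{(\diamond,r)},\mathcal T_{N,L,B},L_1)\ge C_1^*\big(L_*^{3/2}\,P^{1/2}\log^3(2P)\big)^{-r}, \tag{2}$$
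$$\operatorname{dist}(Lip^{(\diamond,r)},\mathcal T_{N,L,B},L_\infty)\ge C_2^*\big(N\log(2P)\big)^{-r}. \tag{3}$$

Estimate (3) adapts the covering argument of [4] to arbitrary trees. Bounds of this kind see the weights only through $\log B$; see also [14]. For fully connected nets with a specially designed activation function, this logarithmic dependence is sharp [7].

The new estimate is (2). For fixed $B<1/\gamma$, it is uniform in the depth. Its proof does not use the bound on the biases, and it also allows leaves $\phi(\mathbf a\cdot\mathbf x+b)$ with $|\mathbf a|\le B$.

Two lines of earlier work are close to (2). Attali [1] used derivative bounds to compare shallow nets having small weights with polynomials, and raised the question of deeper nets. Secondly, the variation of the first derivative is known to behave well under superposition [3, 16], and this has been used to show that deep ReLU nets of small norm cannot oscillate strongly [11, 12]. However, a bound on that variation gives no obstruction when $r\ge2$, and it does not give the exponent in (2) for any $r$. We show that for sigmoid trees it controls the derivatives of all orders, with no additional loss exponential in $L$.

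### 2.3 Near-optimal rates and the critical weight

**Theorem 2.** *Under Assumption 1, for all $N\ge2$, $L\ge4$ and $B\ge1$,*
$$\operatorname{dist}(Lip^{(\diamond,r)},\mathcal T_{N,L,B},L_\infty)\le C_3^*(L\log N)^{C_3^*}\min\{N,P^{1/2}\}^{-r}. \tag{4}$$
*For $L=2,3$, the same estimate holds with $P$ replaced by $N\bar\beta^{L-1}$.*

Let $\mathcal D(N,L,B)$ denote the left side of (4), and let $\sim$ denote equality up to constants and powers of $\log N$. Theorems 1 and 2 give the following two corollaries at once.

**Corollary 1.** *For fixed $L\ge4$, $\alpha\ge0$ and $\mathcal R\ge1$,*
$$\mathcal D(N,L,\mathcal RN^\alpha)\sim N^{-r\min\{1,\,(1+\alpha L)/2\}}.$$

With four hidden layers, the least admissible exponent is thus $\alpha=1/4$, for every $r$ and $d$. For $\alpha<1/4$, the rate of [4, Theorem 2] fails for every choice of widths. Moreover, if $\alpha>0$, each further layer improves the exponent until $L\ge1/\alpha$.

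**Corollary 2.** *Let $B\ge1$ be fixed.*

*(i) If $B<1/\phi'(0)$, then $\mathcal D(N,L,B)\sim N^{-r/2}$, uniformly over all $L\ge2$.*

*(ii) If $B>1/\phi'(0)$ and $L=\lceil\tau\log N/\log\beta\rceil$ with fixed $\tau>0$, then $\mathcal D(N,L,B)\sim N^{-r\min\{1,(1+\tau)/2\}}$.*

For example, to reach accuracy $\varepsilon$, logistic trees with weights up to $3.99$ need about $\varepsilon^{-2/r}$ neurons, whatever their depth. With weights up to $4.01$, about $\varepsilon^{-1/r}$ neurons suffice. A transition in the size of the weights is familiar for wide random nets [15]. The present one concerns best approximation, and it disappears if neurons may be shared (Remark 2).

For the regular trees of [4], Corollary 2 remains true with $L\ge3$ in (i), and the least exponent for four hidden layers lies in $[1/4,1/2]$ (Remark 1). We do not determine its exact value. Our bounds also leave a gap for $L=2,3$ with growing weights, and for $B=1/\phi'(0)$ with depth polynomial in $N$.

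### 2.4 Learning rates with small weights

Let $n\ge2$ samples be drawn independently from a distribution $\rho$ on $\mathbb B^d\times[-1,1]$. Let $f_\rho$ be its regression function, and let $\mathcal E(f)=\int(f(\mathbf x)-y)^2d\rho$. Denote by $f_D$ the truncation to $[-1,1]$ of a minimizer of the empirical squared error over $\mathcal T_{N,L,B}$.

**Theorem 3.** *Let Assumption 1 hold and $f_\rho\in Lip^{(\diamond,r)}$. If $N=\lceil n^{1/(2r+1)}\rceil$, $L\ge4$, $B\ge1$ and $\beta^L\ge N$, then*
$$\mathbb E\{\mathcal E(f_D)-\mathcal E(f_\rho)\}\le C_4^*\big(L\log(nB)\big)^{C_4^*}\,n^{-\frac{2r}{2r+1}}.$$

Hence the learning rate of [4, Theorem 3] is retained, up to logarithms, by four hidden layers with weights of order $N^{1/4}$. It is also retained by logarithmic depth with any constant bound above the critical weight.

## 3. A Bernstein Inequality for Tree Nets

### 3.1 Variation of the slope

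For a smooth function $u$ on $I=[t_0,t_1]$, consider the seminorm
$$V(u)=|u'(t_0)|+|u'(t_1)|+\int_I|u''|.$$
The next lemma uses a classical integration by parts (cf. [3, 16]). Its constant $\gamma$ is what locates the critical weight.

**Lemma 1.** *We have $V(\phi\circ u)\le\gamma V(u)$ and $\int_I(u')^2\langle u\rangle^{-2}\le\frac\pi2V(u)$.*

**Proof.** For any $C^1$ function $D$,
$$\int_ID'(u)(u')^2=\big[D(u)u'\big]_{t_0}^{t_1}-\int_ID(u)u''. \tag{5}$$
The choice $D=\arctan$ gives the second claim. For the first, take $D(y)=\operatorname{sign}(y)(\gamma-\phi'(y))$, so that $D'=|\phi''|$ and $\phi'+|D|=\gamma$. Since $|(\phi\circ u)''|\le\phi'(u)|u''|+D'(u)(u')^2$, the claim follows from (5). $\Box$

### 3.2 Derivatives of all orders

Consider a tree net in one real variable, of size at most $N$ and depth at most $L$, with weights bounded by $B$. Let $u_v$ be the input of the neuron $v$, so that its output is $\phi\circ u_v$. Let $|v|\le L-1$ be the number of its ancestors, and write $w\prec v$ if $w$ is a proper descendant of $v$. Define
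$$e_v=\frac{(u_v')^2}{\langle u_v\rangle^2},\qquad E=\sum_v\bar\beta^{|v|}e_v .$$
The following proposition says that $\sqrt E$ acts as a local frequency of the net.

**Proposition 1.** *There is a constant $C_1\ge1$ such that, for every compact interval $I$, every neuron $v$, every $t\in\mathbb R$ and every $k\ge2$,*
$$\int_IE\le\frac{\pi}{\gamma}L_*P, \tag{6}$$
$$|E'(t)|\le C_1L_*E(t)^{3/2}, \tag{7}$$
$$|(\phi\circ u_v)^{(k)}(t)|\le\big(C_1k^3\sqrt{L_*E(t)}\big)^k. \tag{8}$$

**Proof.** We shall use $e_v\le E$ and $\sum_{i=0}^{L-1}(\beta/\bar\beta)^i\le L_*$.

*Step 1: The integral of $E$.* For a leaf, $V(u_v)\le2B$. For any other neuron, Lemma 1 gives $V(u_v)\le\beta\sum_wV(u_w)$, where $w$ runs over the children of $v$. Iterating this and using the second part of Lemma 1, we get
$$\int_IE\le\frac\pi2\sum_v\bar\beta^{|v|}V(u_v)\le\pi B\sum_{w\text{ leaf}}\ \sum_{v\succeq w}\bar\beta^{|v|}\beta^{|w|-|v|}\le\pi BN\bar\beta^{L-1}L_* .$$
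This proves (6).

*Step 2: Slow variation of $E$.* By (1), $|u_v''|\le\beta\sum_w(|u_w''|+Ce_w)$, again summed over children. Since $u_v''=0$ at leaves,
$$|u_v''|\le C\sum_{w\prec v}\beta^{|w|-|v|}e_w,\qquad\text{and hence}\qquad\sum_v\bar\beta^{|v|}|u_v''|\le CL_*E.$$
Differentiation gives $|e_v'|\le2\sqrt{e_v}\,(|u_v''|+e_v)$, and (7) follows.

*Step 3: Taylor coefficients.* Fix $t$ and $k$, and put $A=4C_\phi^2k^2/\gamma$. Note that $\gamma\le C_\phi$. Take any $\eta>0$ with $4A^2L_*\eta^2E(t)\le1$, and set
$$R(u)=\sum_{j=2}^k\frac{|u^{(j)}(t)|}{j!}\eta^j,\qquad X_v=C_\phi k\big(\eta\sqrt{e_v(t)}+R(u_v)\big).$$
By (1), $|\phi^{(j)}(y)|/j!\le(C_\phi k/\langle y\rangle)^j$ for $1\le j\le k$. Composing Taylor polynomials therefore gives
$$R(\phi\circ u_v)\le\gamma R(u_v)+\sum_{j=2}^kX_v^j. \tag{9}$$

Let $\tilde\beta=\beta(1+\frac1{2L_*})$. Then $\tilde\beta^i\le2\bar\beta^i$ for $0\le i\le L$. This is clear if $L_*=L$, and otherwise $\tilde\beta\le1$. We prove by induction from the leaves that
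$$R(u_v)\le A\eta^2\sum_{w\prec v}\tilde\beta^{|w|-|v|}e_w(t). \tag{10}$$
At a leaf, both sides vanish. If (10) holds for $v$, then
$$R(u_v)\le2A\eta^2E(t)\le\frac1{2AL_*},\qquad X_v\le \frac{C_\phi k}A\le\frac12.$$
The sum in (9) is then at most $2X_v^2\le\gamma A\big(\eta^2e_v(t)+R(u_v)^2\big)$. Hence
$$R(\phi\circ u_v)\le\gamma\Big[\Big(1+\frac1{2L_*}\Big)R(u_v)+A\eta^2e_v(t)\Big]. \tag{11}$$
Multiplying (11) by $B$ and summing over the children of a neuron gives (10) for that neuron.

Finally, the right side of (11) is at most $\gamma/A\le1$. Thus $|(\phi\circ u_v)^{(k)}(t)|\le k!\,\eta^{-k}$ for every admissible $\eta$, which is (8). $\Box$

## 4. Approximation by Tree Nets with Small Weights

In this section $2\le L\le N$ and $1\le B\le N$. We fix an integer $k$ with $\max\{d+3,\log N\}\le k\le N$, put $\lambda=Lk$, and use the following conventions.

- $X\lesssim Y$ means $X\le\lambda^CY$.
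- $u\approx\tilde u$ means $|u-\tilde u|\le N^C2^{-k}$ on the set under discussion.
- A function $q$ on $\mathbb R$ has *frequency* $\Omega\ge1$ if $\|q^{(j)}\|_\infty\le\lambda^C((\lambda j)^C\Omega)^j$ for all $j\ge0$, where $0^0=1$.
- For $S\ge1$, we write $u\in\mathcal C_j(S)$ if $u\approx\sum_ia_iv_i$ on $\mathbb B^d$. Here $|a_i|\le1$, and the $v_i$ are neurons of depth at most $j$ and total size $\lesssim S$, with parameters in $[-B,B]$.

The exponents $C$ do not depend on $N,L,B,k$. They are uniform over the terms of each sum and are enlarged only a bounded number of times. All scalar factors and numbers of terms below are at most $N^C$, so $\approx$ is preserved.

If $q$ has frequency $\Omega$, then so does $q'/\Omega$. By Leibniz's rule, the product of two functions of frequency $\Omega$ has frequency $\Omega$. If $q$ has frequency $1$ and $u'/\Omega$ has frequency $\Omega$, then $q\circ u$ has frequency $\Omega$, because Faà di Bruno's formula for the $j$-th derivative has at most $j^j$ terms.

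Cutoff functions take values in $[0,1]$ and are chosen in the Gevrey class defined by $\|\chi^{(j)}\|_\infty\le(Cj^2)^j$, $j\ge1$. Like $\phi$, they have frequency $1$. We reserve $\chi$ for a cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

### 4.1 Chains of neurons

Define
$$\Psi_1(y)=\frac{\phi(y)-\phi(0)}{\gamma},\qquad\Psi_m(y)=\Psi_1\big(\beta\,\Psi_{m-1}(y/\beta)\big).$$
We always take $m\le L$, and $m=1$ if $\beta<1$. Clearly $\Psi_m(0)=0$, $0<\Psi_m'\le1$ and $|\Psi_m|\le1/\gamma$. The function $\gamma\Psi_m(y)+\phi(0)$ is the output $v_m$ of the chain
$$v_1=\phi(\beta^{1-m}y),\qquad v_{i+1}=\phi\big(Bv_i-B\phi(0)\big). \tag{12}$$
The next lemma shows that long chains remain usable as sigmoids. Its first estimate reflects the stability of a nonpositive Schwarzian derivative under composition [8].

**Lemma 2.** *The function $\Psi_m$ has frequency $1$. With $A_\phi=\max_\pm|\Psi_1(\pm\infty)|^{-1}$, we have, for $y\ne0$,*
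$$\Psi_m'(y)\le\Big(\frac{\Psi_m(y)}y\Big)^2,\qquad\frac1{|\Psi_m(y)|}\le\frac1{|y|}+A_\phi\sum_{i=0}^{m-1}\beta^{-i}. \tag{13}$$

**Proof.** In (12), $|u_{v_i}'|\le\beta^{i-m}$ and $v_i$ has $m-i$ ancestors. So $E\le m$, and (8) gives the first claim.

Bounding the convex function $(\phi')^{-1/2}$ by its chord between $0$ and $y$ and integrating $\phi'$, we get $|\phi(y)-\phi(0)|\ge|y|\sqrt{\gamma\phi'(y)}$. This is the first inequality in (13) for $m=1$. It is preserved by composition and by the map $\Psi\mapsto\beta\Psi(\cdot/\beta)$, so it holds for all $m$.

That inequality also shows that $1/|\Psi_1(y)|-1/|y|$ is nondecreasing in $|y|$ on each half-line. This gives the second inequality for $m=1$, and the general case follows by induction. $\Box$

### 4.2 Amplification and product gates

**Proposition 2.** *The following rules hold.*

*(a) We have $1\in\mathcal C_1(1)$. If $u_i\in\mathcal C_j(S_i)$, then $\sum_ic_iu_i\in\mathcal C_j\big(\sum_i(1+|c_i|)S_i\big)$.*

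*(b) If $u\in\mathcal C_j(S)$ and $s>0$, then $\Psi_m(su)\in\mathcal C_{j+m}\big((1+s\beta^{-m})S\big)$.*

*(c) Let $u,M_1,\dots,M_p\in\mathcal C_j(S)$ with $p\le d+2$ and $|M_i|\lesssim1$. Then $\phi'(\beta u)M_1$ and $M_1\cdots M_p$ belong to $\mathcal C_{j+1}(S)$.*

*(d) We have $|\mathbf x|^2\in\mathcal C_1(1)$.*

**Proof.** For (a), use the constant leaf $\phi(0)$, and realize a large coefficient by repeating a subtree.

For (b), take $\lceil s\beta^{1-m}/B\rceil$ copies of the neurons representing $u$. With weights at most $B$, they supply the input $\beta^{1-m}su$ of the chain (12). Since $\Psi_m'\le1$, the error grows by a factor of at most $s$.

For (c) and (d), we differentiate with respect to a weight, as in [9], using a stable difference formula. Let $t_1,\dots,t_k$ be Fekete points of $[-1,1]$. Their Lagrange polynomials $\Lambda_i$ are bounded by $1$ there, so $|\Lambda_i^{(p)}(0)|\le k^{2p}$ by Markov's inequality. Let $y\in\mathbb R$, $|z|\lesssim1$ and $\epsilon=\lambda^{-C}$ with $C$ large. Since $\phi$ has frequency $1$, the Taylor polynomial $Q$ of degree $k-1$ of $t\mapsto\phi(y+\epsilon tz)$ satisfies $Q(t)\approx\phi(y+\epsilon tz)$ on $[-1,1]$. From $Q^{(p)}(0)=\sum_i\Lambda_i^{(p)}(0)Q(t_i)$ we obtain
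$$\phi^{(p)}(y)z^p\approx\sum_{i=1}^k\epsilon^{-p}\Lambda_i^{(p)}(0)\,\phi(y+\epsilon t_iz), \tag{14}$$
with coefficients $\lesssim1$.

Taking $p=1$, $y=\beta u$ and $z=M_1$ gives the first claim in (c). For the second, take a constant $y$ with $\phi^{(p)}(y)\ne0$, which exists because $\phi$ is not a polynomial, and use
$$M_1\cdots M_p=\frac1{2^pp!}\sum_{\delta\in\{\pm1\}^p}\delta_1\cdots\delta_p\Big(\sum_i\delta_iM_i\Big)^p.$$
For (d), take $p=2$, $z=x^{(\ell)}$ and $y\in[-1,1]$ with $\phi''(y)\ne0$. Then the neurons in (14) are leaves. $\Box$

### 4.3 Nets that first compute $|\mathbf x|^2$

We need to expand a function in translates of a kernel about which little is known. For specific sigmoids this can be done by Fourier deconvolution (see, for example, [5]). The following lemma, proved in Section 6, uses only smoothness and concentration of mass.

**Lemma 3.** *Let $\kappa\ge0$ be integrable and of frequency $1$. Suppose that, for a constant $R_0\ge1$,*
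$$\int\kappa\gtrsim1,\qquad\int_{|y|>R_0}\kappa\le\frac18\int\kappa. \tag{15}$$
*Let $q$ have frequency $\Omega\le N$. Then there is $C_0\ge4$, depending only on the constants in these hypotheses, such that for $s=\lambda^{C_0}\Omega$ and every $0<h\le\lambda^{-C_0}/s$,*
$$q(t)\approx\sum_{i\in\mathbb Z,\ |ih|<2}c_i\,\kappa(s(t-ih))\quad\text{on }[-1,1],\qquad|c_i|\lesssim1.$$

**Proposition 3.** *Let $q$ have frequency $\Omega\le N$.*

*(a) If $u\in\mathcal C_j(S)$ and $|u|\le1$, then $q(u)\in\mathcal C_{j+m}\big(\Omega(1+\Omega\beta^{-m})S\big)$. In particular,*
$$q(|\mathbf x|^2)\in\mathcal C_L\big(\Omega+\Omega^2\bar\beta^{1-L}\big). \tag{16}$$

*(b) If $\Omega\le\lambda^{-C}B$ with $C$ sufficiently large, then $q(x^{(\ell)})\in\mathcal C_1(\Omega)$.*

**Proof.** By Lemma 2, the kernel $\kappa=\Psi_m'$ has frequency $1$ and mass at least $1/(A_\phi m)$. Moreover,
$$\int_{|y|>R_0}\kappa\le\frac{\Psi_m(\infty)^2+\Psi_m(-\infty)^2}{R_0}\le\frac1{\gamma R_0}\int\kappa .$$
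Apply Lemma 3 to $q'/\Omega$ with $h=\lambda^{-C_0}/s$, and integrate. On $[-1,1]$ we get
$$q(t)\approx c_*+\sum_{|ih|<2}c_i'\,\Psi_m(s(t-ih)),$$
with $\lesssim\Omega$ terms, $s\lesssim\Omega$, $|c_i'|\lesssim1$ and $|c_*|\lesssim\Omega$.

Part (a) now follows from Proposition 2. For (16), take $m=L-1$ if $\beta\ge1$. Otherwise take $m=1$ and use $\beta\ge\gamma$. For (b), take $m=1$ and note that $\phi(s(x^{(\ell)}-ih))$ is an admissible leaf when $2s\le B$. $\Box$

### 4.4 Using the weights of the first layer

Estimate (16) misses the lower bound by one factor $\beta$, because the first layer is spent on $|\mathbf x|^2$ and amplifies nothing. To recover this factor, we let the first layer compute $K|\mathbf x|^2$ modulo $1$, with $K$ close to $B$. One chain then serves about $K$ concentric spheres.

**Proposition 4.** *Let $L\ge4$, and let $q$ have frequency $\Omega$. If $\lambda^{C_2}\le B\le\Omega\le N$ with $C_2$ sufficiently large, then*
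$$q(|\mathbf x|^2)\in\mathcal C_L\big(\Omega+\Omega^2\beta^{-L}\big).$$

**Proof.** The proof has four steps, and $C_2$ is chosen after all the other constants.

*Step 1: Reduction modulo $1$.* Choose $1$-periodic cutoffs $\vartheta_0,\vartheta_1$ with $\vartheta_0+\vartheta_1=1$, supported in $[-\frac13,\frac13]+\mathbb Z$ and $[\frac16,\frac56]+\mathbb Z$, respectively. Choose $1$-periodic functions $\sigma_0,\sigma_1$ in the same Gevrey class such that $|\sigma_i|\le1$ and $\sigma_i(y)-y\in\mathbb Z$ on the support of $\vartheta_i$.

The functions $\sigma_i(Kt^2\chi(t))$ and $\vartheta_i(Kt^2\chi(t))$ have frequency $K$, uniformly in $K\ge1$. By Proposition 3(b), we may fix $K=\lambda^{-C}B\ge1$ such that $\sigma_i(K(x^{(\ell)})^2)$ and $\vartheta_i(K(x^{(\ell)})^2)$ belong to $\mathcal C_1(K)$. For $\iota\in\{0,1\}^d$, put
$$U_\iota=\sum_{\ell=1}^d\sigma_{\iota_\ell}\big(K(x^{(\ell)})^2\big),\qquad\Theta_\iota=\prod_{\ell=1}^d\vartheta_{\iota_\ell}\big(K(x^{(\ell)})^2\big).$$
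Then $\sum_\iota\Theta_\iota=1$, and $U_\iota-K|\mathbf x|^2\in\mathbb Z$ wherever $\Theta_\iota\ne0$.

*Step 2: A compactly supported kernel.* Put $Y(y)=\beta\Psi_{L-2}(y/\beta)$ and $\psi=\phi'\circ Y$. Let $\zeta$ be a cutoff equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. For $T\ge16$, define
$$\kappa(y)=\zeta(y/T)\big(\psi(y)-\psi(2y)\big).$$
This kernel has frequency $1$, uniformly in $T$. It is nonnegative because $\psi$ decreases away from $0$.

We may assume $\beta\ge\max\{2,24A_\phi\}$. By (13),
$$Y'\le(Y/y)^2,\qquad 1/|Y|\le1/|y|+2A_\phi/\beta.$$
For $1\le y\le2$, we therefore have $Y(y)\le y$ and $Y(2y)\ge3y/2$. Hence
$$\int\kappa\ge\int_1^2\big(\phi'(y)-\phi'(3y/2)\big)\,dy>0,$$
and this lower bound depends only on $\phi$.

By (1), $|z\psi'(z)|\le C/|zY(z)|\le C\big(z^{-2}+(\beta|z|)^{-1}\big)$. Writing $\psi(y)-\psi(2y)$ as an integral of $\psi'$ and changing the order of integration, we get
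$$\int_{|y|>R_0}\kappa\le\int_{R_0<|z|<T}|z\psi'(z)|\,dz\le\frac C{R_0}+\frac{C\log T}\beta .$$
So (15) holds with fixed constants whenever $\log T\le c\beta$.

Let $C_0$ be the corresponding constant in Lemma 3. Put $s=\lambda^{C_0}\Omega$ and $T=s/K$. Then $T\ge16$, and $\log T\le Ck\le c\beta$ if $C_2$ is large.

*Step 3: Grouping the translates.* Apply Lemma 3 with $h=1/(KJ)$, where $J=\lceil\lambda^{C_0}T\rceil\lesssim\Omega/K$. Put $c_i=0$ for $|ih|\ge2$. Write $i=pJ+j$ with $0\le j<J$, and set
$$G_j(t)=\sum_{p\in\mathbb Z}c_{pJ+j}\,\zeta\Big(\frac{Kt-p-j/J}2\Big),\qquad W(y)=\sum_{p\in\mathbb Z}\kappa(T(y-p)).$$
The function $\zeta(y/2)$ is supported in $[-\frac12,\frac12]$ and equals $1$ on the support of $\kappa(Ty)$. Thus the expansion of $q$ becomes
$$q(t)\approx\sum_{j=0}^{J-1}G_j(t)\,W(Kt-j/J).$$
Since $W$ is $1$-periodic and $|U_\iota|\le d$, Step 1 gives
$$q(|\mathbf x|^2)\approx\sum_{j=0}^{J-1}\ \sum_\iota\ \sum_{|p|\le d+2}M\cdot\big(\psi(TZ)-\psi(2TZ)\big), \tag{17}$$
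where, in each term,
$$Z=U_\iota-j/J-p,\qquad M=G_j(|\mathbf x|^2)\,\zeta(Z)\,\Theta_\iota.$$

*Step 4: Counting neurons.* The function $G_j$ has frequency $K\le B$, so $G_j(|\mathbf x|^2)\in\mathcal C_2(K)$ by Proposition 3(a) with $m=1$. Since $Z\in\mathcal C_1(K)$ and $|Z|\le2d+3$, the same proposition, applied to $Z/(2d+3)$, gives $\zeta(Z)\in\mathcal C_2(K)$. So $M$ is a product of $d+2$ factors in $\mathcal C_2(K)$, each $\lesssim1$ in absolute value. By Proposition 2(c), $M\in\mathcal C_3(K)$.

Next, $\psi(TZ)=\phi'(\beta u)$, where by Proposition 2(b)
$$u=\Psi_{L-2}(TZ/\beta)\in\mathcal C_{L-1}\big(K+\Omega\beta^{1-L}\big).$$
The same holds with $2T$ in place of $T$. Since $L-1\ge3$, Proposition 2(c) puts each term of (17) in $\mathcal C_L(K+\Omega\beta^{1-L})$. There are $\lesssim\Omega/K$ terms, and $K\gtrsim\beta$. This proves the proposition. $\Box$

## 5. Proofs of Main Results

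### 5.1 Proof of Theorem 1

The depth of a net never exceeds its size, so we may assume $L\le N$. Then $L_*\le P$. Also $NB\le P/\gamma$.

*Proof of (2).* By (6) and Chebyshev's inequality, we can fix $Q=C\sqrt{L_*P}\ge1$ such that, for every net considered in Section 3.2, the set $\{t\in[\frac12,1]:E(t)>Q^2\}$ has measure at most $1/32$. For an integer $k\ge2$ to be chosen, put
$$h=(4C_1k^3L_*Q)^{-1},\qquad\omega=\pi/h.$$

Let $\chi_0$ be a smooth function that vanishes near $0$ and equals $1$ on $[\frac14,1]$. Define
$$g(t)=c\,\omega^{-r}\chi_0(t)\cos(\omega\sqrt t),\qquad f(\mathbf x)=g(|\mathbf x|^2).$$
Since $|g^{(j)}|\le Cc\,\omega^{j-r}$ for $j\le r_0+1$, we have $f\in Lip^{(\diamond,r)}$ when $c$ is small.

Take $H\in\mathcal T_{N,L,B}$ and a unit vector $\xi$, and write $H(t)$ and $f(t)$ for $H(t\xi)$ and $f(t\xi)$. Proposition 1 applies to the univariate net $H(t)$. Let
$$\mathcal G=\{t\in[\tfrac12,\tfrac34]:E(t)\le Q^2\}.$$
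Since $\omega\ge8$, we have $\int_{1/2}^{3/4}\cos^2(\omega t)\,dt\ge\frac1{16}$. Hence $\int_{\mathcal G}|\cos\omega t|\,dt\ge\frac1{32}$.

By (7), the function $(E+Q^2)^{-1/2}$ is Lipschitz with constant $C_1L_*/2$. Therefore, for $t\in\mathcal G$, we have $E\le4Q^2$ on $[t,t+kh]\subset[\frac12,1]$. By (8), the $k$-th forward difference satisfies
$$|\Delta_h^kH(t)|\le NB\big(2C_1k^3\sqrt{L_*}\,Qh\big)^k\le NB,\qquad t\in\mathcal G.$$
On the other hand, $\Delta_h^kf(t)=(-2)^kc\,\omega^{-r}\cos\omega t$. Consequently,
$$\int_{1/2}^1|f-H|\,dt\ge2^{-k}\int_{\mathcal G}|\Delta_h^k(f-H)|\,dt\ge\frac{c\,\omega^{-r}}{32}-2^{-k}NB.$$

Since $\omega\le Ck^3P^2$ and $NB\le P/\gamma$, the choice $k=\lceil C'\log(2P)\rceil$ with $C'$ large makes the right side at least $c\,\omega^{-r}/64$. This choice does not depend on $H$ or $\xi$. Integration over $\xi$ in polar coordinates proves (2).

*Proof of (3).* There are at most $(8d)^N$ tree shapes with at most $N$ neurons and leaves labelled by coordinates. Each has at most $3N+1$ parameters. A parameter is joined to the output by a single path, so the derivative of $H(\mathbf x)$ with respect to it is at most $\bar\beta^L$ in absolute value. Discretizing the parameters bounds the covering number in $L_\infty(\mathbb B^d)$:
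$$\log\mathcal N(\varepsilon,\mathcal T_{N,L,B})\le CN\log(2P/\varepsilon),\qquad0<\varepsilon\le1. \tag{18}$$

Signed sums of $n$ disjoint bumps give $2^n$ functions in $Lip^{(\diamond,r)}$ at mutual distances at least $cn^{-r}$, as in [4, Section 5]. If the left side of (3) is smaller than $cn^{-r}/4$, then $2^n\le\mathcal N(cn^{-r}/4,\mathcal T_{N,L,B})$. By (18), this implies $n\le CN\log(2Pn)$. Since $N\le P$, the last inequality fails for $n=\lceil C'N\log(2P)\rceil$ with $C'$ large. This proves (3). $\Box$

### 5.2 Proof of Theorem 2

Put $L'=L$ if $L\ge4$, and $L'=L-1$ otherwise. Let
$$\Gamma=\min\{N,(N\bar\beta^{L'})^{1/2}\}.$$
The zero net has error at most $1$, so we may assume that $N$ is large and $L\le N$. We may also assume $B\le N$, since $B=N$ already gives $\Gamma\ge cN$. Take $k=\lceil A\log N\rceil$, with a constant $A\ge1$ to be chosen.

Let $g(|\mathbf x|^2)\in Lip^{(\diamond,r)}$ and $1\le\Omega\le N$. Extend $g$ to $\mathbb R$ with Hölder norm at most $C$. By Jackson's theorem, there is a function $q$ of exponential type $\Omega$ with $\|g-q\|_\infty\le C\Omega^{-r}$. Bernstein's inequality gives $\|q^{(j)}\|_\infty\le C\Omega^j$, so $q$ has frequency $\Omega$. We claim that
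$$q(|\mathbf x|^2)\in\mathcal C_L\big(\Omega+\Omega^2\bar\beta^{-L'}\big).$$
If $L\le3$ or $B<\lambda^{C_2}$, this follows from (16). If $\Omega<B$, it follows from Proposition 3(a) with $m=1$. The remaining case is Proposition 4.

Choose $\Omega=\lambda^{-C}\Gamma$, with $C$ so large that the resulting net has size at most $N$. If this $\Omega$ is less than $1$, use the zero net. In either case, the error is at most
$$C\Omega^{-r}+N^{C}2^{-k},$$
where the constants do not depend on $A$. Taking $A=C+r$ proves the theorem. $\Box$

**Remark 1 (regular trees).** Formula (14) also holds with $\phi$ replaced by $\phi(\phi(\cdot)-\phi(0))$. This function has frequency $1$, and its derivative has a strict maximum at $0$. So, in Proposition 2(d), the leaves may be replaced by chains of two neurons. The net behind (16) then has one more layer and branches at only two levels. Padding with subtrees of zero weights, which also supply the constants, makes it regular at the cost of a factor $\lesssim1$ in size. Hence (4) holds for regular trees with at most $L$ hidden layers, $L\ge3$, when $P$ is replaced by $N\bar\beta^{L-2}$. Together with Theorem 1, this gives the statements on regular trees in Section 2.3.

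**Remark 2 (shared neurons).** Suppose that neurons may be reused and $B=1$. Approximate $g$ by a trigonometric polynomial of degree $\Omega$ with bounded coefficients. Compute the real and imaginary parts of $z_j=e^{\mathrm ij|\mathbf x|^2}$ from Proposition 3(a) for $j=1$, and from $z_j=z_{\lfloor j/2\rfloor}z_{\lceil j/2\rceil}$ for $j\ge2$, in the manner of [13]. Each product costs $k^C$ connections by (14), and errors grow only polynomially in $\Omega$. So $\Omega\log^C\Omega$ connections give the error $O(\Omega^{-r})$. The loss in Corollary 2(i) is therefore caused by the tree structure.

### 5.3 Proof of Theorem 3

We use the standard oracle inequality for truncated least squares [6, Theorem 11.4 and the proof of Theorem 11.5]. For $|y|\le1$, it states that
$$\mathbb E\{\mathcal E(f_D)-\mathcal E(f_\rho)\}\le2\inf_{H\in\mathcal T_{N,L,B}}\|H-f_\rho\|_\infty^2+\frac Cn\Big(1+\log\mathcal N\big(\tfrac1{80n},\mathcal T_{N,L,B}\big)\Big).$$
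Since $P\ge N^2$, Theorem 2 bounds the first term by $C(L\log N)^CN^{-2r}$. By (18), the second is at most $CNL\log(nB)/n$. The choice of $N$ completes the proof. $\Box$

## 6. Proof of Lemma 3

We first solve a convolution equation on $[-1,1]$ by iteration, and then discretize the convolution.

Put $\kappa_s(t)=s\kappa(st)/\int\kappa$. By (15), every bounded $C^1$ function $p$ satisfies
$$\|p-\kappa_s*p\|_\infty\le\frac14\|p\|_\infty+\frac{R_0}s\|p'\|_\infty. \tag{19}$$
Define
$$q_0=\chi q,\qquad q_{i+1}=\chi\,(q_i-\kappa_s*q_i).$$
There are $M\lesssim1$ and $\Omega_0\lesssim\Omega$ such that $\|q_0^{(j)}\|_\infty\le M\Omega_0^j$ for $j\le2k$. In the same range, $\|\chi^{(j)}\|_\infty\le(Ck^2)^j$. Put $\Omega_i=\Omega_0+iCk^2$. Then $\Omega_k\lesssim\Omega$, so $s\ge4R_0\Omega_k$ if $C_0$ is large.

Applying (19) to derivatives and using Leibniz's rule, we obtain by induction
$$\|q_i^{(j)}\|_\infty\le2^{-i}M\Omega_i^j,\qquad0\le i\le k,\quad0\le j\le2k-i.$$
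The function $\mu=\sum_{i<k}q_i$ is supported in $[-2,2]$ and satisfies $\|\mu^{(j)}\|_\infty\le2Ms^j$ for $j\le k$. On $[-1,1]$ we have $\kappa_s*q_i=q_i-q_{i+1}$. Hence
$$\kappa_s*\mu=q-q_k\approx q\quad\text{on }[-1,1].$$

Now fix $t$ and let $p(y)=\mu(y)\kappa_s(t-y)$. Then $\|p^{(k)}\|_{L_1}\le\lambda^Cs\,(\lambda^Cs)^k$, where $C$ does not depend on $C_0$. By the Poisson summation formula,
$$\Big|h\sum_ip(ih)-\int p\Big|\le\sum_{l\ne0}\Big(\frac h{2\pi|l|}\Big)^k\|p^{(k)}\|_{L_1}\le\lambda^Cs\,\big(\lambda^{C-C_0}\big)^k.$$
For $C_0\ge C+1$, the right side is at most $N^{C'}2^{-k}$. The lemma follows with $c_i=hs\,\mu(ih)/\int\kappa$, since $hs\le1$, $|\mu|\lesssim1$ and $\int\kappa\gtrsim1$. $\Box$
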